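# CORRECTING ONE ANSWER OF A HIDDEN GROUP COMPOSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predictor can be right on most combinations and wrong on the one that matters. We determine how many queries to such a predictor are needed to recover one prescribed answer of a composition of $p$ independently relabelled elements of a known noncommutative group $G$ of order $q$. Errors are adversarial and persistent. The group and the error rate $\epsilon>0$ are fixed, and $p$ grows. Put $\delta=(2/q)^c$ if $G$ is nilpotent of class $c$, and $\delta=0$ otherwise. The optimal number of queries is $\Theta(1)$ for $\epsilon<\delta/2$, $\Theta(\log p)$ for $\delta/2\le\epsilon<\delta$, and $\Theta(p)$ for $\delta\le\epsilon<1/q$. Correction is impossible for $\epsilon\ge1/q$. In the logarithmic range, two rounds of queries suffice, whereas a single round needs $\Theta(p)$ queries. For groups that are not nilpotent, one answer therefore costs as much as the whole rule, up to a constant factor, at every fixed error rate in $(0,1/q)$.

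## 1 INTRODUCTION

Compositional structure ties together the answers to different inputs, so it should allow occasional mistakes to be repaired. This paper asks: *how many answers of a mostly correct predictor are needed to repair one prescribed answer?*

Anonymous (2026) study tasks of the form
$$F(x_1,\dots,x_p)=\phi\big(g_1(x_1)\cdots g_p(x_p)\big),\tag{1}$$
where the product is taken in a group of order $q$ and the *dictionaries* $g_i,\phi$ are hidden bijections. They recover $F$ from $O(q(p+\log q))$ queries near one anchor input. Their Theorem 4 extends this to errors drawn afresh whenever a query is repeated.

The errors of a trained model persist under repetition, and they may cover the whole neighbourhood of a given anchor. One might still hope to repair a single answer cheaply. The counting bound of Anonymous (2026) concerns the entire rule, whereas one answer carries only $\log_2q$ bits. For sums in a fixed commutative group, the cost of repair is indeed independent of $p$.

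We determine exactly when this improvement extends to order-sensitive compositions. Table 1 gives the outcome for the four noncommutative families in their study.

**Table 1: Error rates $\epsilon>0$ at which each query cost is optimal.**

| Group | $\Theta(1)$ | $\Theta(\log p)$ | $\Theta(p)$ | Impossible |
|---|---|---|---|---|
| $D_4$, $Q_8$ | $(0,\frac1{32})$ | $[\frac1{32},\frac1{16})$ | $[\frac1{16},\frac18)$ | $\ge\frac18$ |
| Cube rotations | none | none | $(0,\frac1{24})$ | $\ge\frac1{24}$ |
| Planar transformations | none | none | $(0,\frac1{36})$ | $\ge\frac1{36}$ |

For a fixed, known noncommutative group, we make three contributions.

- **A linear lower bound for a single answer.** A commutator inserted at a random place changes the prescribed answer and few others. Detecting it takes $\Omega(p)$ adaptive queries, even if the output dictionary is revealed.
- **Matching correctors with exact thresholds.** For nilpotent groups, we attain constant and logarithmic cost up to the error rates at which the lower bounds begin. Between the two thresholds, adaptivity saves exponentially many queries.
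- **A lower bound for checking the structure.** Testing whether a function is an ordered product, at distance $q^{-2}$, also takes $\Omega(p)$ queries.

## 2 RELATED WORK

**Reconstruction of group operations.** Zumbrägel et al. (2008) recover commutative group tables from $q$ queries, and Balister et al. (2026) recover arbitrary group tables from $(1+o(1))q$. Anonymous (2026) treat relabelled compositions of any length. These results recover a complete function from exact or independently resampled answers. We consider one value under persistent errors.

**Local correction and testing.** The closest work concerns commutative groups. Amireddy et al. (2024; 2025a) correct low-degree functions on the Boolean cube up to half their minimum distance, with constantly many queries when the group has bounded exponent. Amireddy et al. (2025b) extend the theory to larger alphabets. Sums of single-position functions can also be tested with constantly many queries (Dinur & Golubev, 2019; Bogdanov & Prakriya, 2021). Products in any group can be randomly self-reduced when the dictionaries are known (Kilian, 1988). We know of no earlier determination of the cost of correction for noncommutative products with hidden dictionaries.

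**Proof techniques.** Our correctors adapt several ideas from that literature: random subgrids and the combination of anti-concentration with sunflowers (Amireddy et al., 2024; 2025a;b), decoding with advice (Sudan et al., 2001), and interpolation from one Hamming layer (Bafna et al., 2020). We also use the partition argument of Fischer et al. (2004). The polynomial behaviour of nilpotent products is classical (Barrington et al., 1990; Leibman, 2002). Our lower bound uses commutators as conjunctions (Barrington, 1989) and a Hellinger inequality in the style of Bar-Yossef et al. (2004). The main new steps are an approximate invariance of adaptive transcripts, the exact minimum weight in the group generated by the tasks, and a second round that rejects false candidates.

## 3 FRAMEWORK FOR CORRECTING HIDDEN COMPOSITIONS

### 3.1 Groups and tasks

Throughout, $G$ is a noncommutative group of order $q$ with identity $1$. Its lower central series is $\gamma_1=G$, $\gamma_{j+1}=[\gamma_j,G]$. It is *nilpotent of class $c$* if $\gamma_c\ne1=\gamma_{c+1}$. Define
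$$\delta=\begin{cases}(2/q)^c&\text{if $G$ is nilpotent of class }c,\\0&\text{otherwise.}\end{cases}$$

Let $Q$ and $Y$ be alphabets of size $q$. For $p\ge2$, the class $\mathcal H_{G,p}$ contains the functions (1) with bijections $g_i:Q\to G$ and $\phi:G\to Y$. We call $\phi$ the *decoder*. The class $\mathcal P_p$ contains the corresponding products $Q^p\to G$ without a decoder.

### 3.2 Persistent errors and correctors

Let $\operatorname{dist}$ denote the fraction of inputs on which two functions differ. An *$\epsilon$-corrector* is a randomised algorithm that knows $G,p,\epsilon$, receives $x^*\in Q^p$, and queries a fixed function $O:Q^p\to Y$. For every $F\in\mathcal H_{G,p}$ with $\operatorname{dist}(O,F)\le\epsilon$, it must output $F(x^*)$ with probability at least $2/3$.

Its cost is its worst-case number of queries. A *round* is a batch of queries chosen together. A corrector with one round is *nonadaptive*.

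## 4 RESEARCH QUESTIONS

**RQ1:** How much persistent error leaves the rule determined?

**RQ2:** When does one answer require linearly many queries?

**RQ3:** How cheap can correction be in the remaining cases?

**RQ4:** Can the compositional structure itself be checked cheaply?

RQ1 supplies the baseline cost. RQ2 and RQ3 locate the error rates at which it can be improved, and RQ4 applies the same obstruction to testing.

## 5 RESULTS AND ANALYSIS

### 5.1 A1: The rule survives every error rate below $1/q$

**Theorem 1 (Distance and full recovery).** *Distinct members of $\mathcal H_{G,p}$ have distance at least $2/q$. For fixed $G$ and $\epsilon<1/q$, $O(p)$ nonadaptive queries to any $O$ within distance $\epsilon$ of $F\in\mathcal H_{G,p}$ recover all of $F$ with probability at least $2/3$. For $\epsilon\ge1/q$, no $\epsilon$-corrector exists.*

The binary case of the distance bound belongs to the classical study of distances between group tables (Drápal, 1992; Frisch, 1997). Appendix B gives a complete proof.

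### 5.2 A2: A hidden commutator forces linear cost

**Theorem 2 (Lower bound).** *Suppose $\gamma_k\ne1$, and put $\ell=2^{k+1}$. If $G$ is not solvable and $k$ is a power of two, one may instead take $\ell=k^2$. An $\epsilon$-corrector of cost $N$ satisfies*
$$N+1\ge\frac{p}{1152\,k^2\ell^2\ln q}$$
*in each of the following cases:*

*(a) $\epsilon\ge(2/q)^k$;*

*(b) the corrector is nonadaptive and $\epsilon\ge\frac12(2/q)^k$.*

*This holds even if the decoder is revealed.*

A short transcript says little about a typical dictionary, so swapping two of its entries has little effect. Appendix C turns this into an approximate invariance that is preserved under multiplication, and hence under commutators. A commutator of swaps at $k$ neighbouring positions can change the answer at $x^*$ while affecting at most a $(2/q)^k$ fraction of inputs.

The theorem also allows $\epsilon$ to shrink with $p$. For a fixed nonsolvable group, it gives $N+1=\Omega(p/\log^6(1/\epsilon))$ uniformly over $0<\epsilon<1/q$.

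### 5.3 A3: Nilpotent groups have a constant range and a logarithmic range

**Theorem 3 (Correctors).** *Fix a nilpotent noncommutative group $G$ and an error rate $\epsilon$.*

*(a) If $\epsilon<\delta/2$, there is a nonadaptive $\epsilon$-corrector of cost $O(1)$.*

*(b) If $\epsilon<\delta$, there is an $\epsilon$-corrector with two rounds, of sizes $O(\log p)$ and $O(1)$.*

We enlarge $\mathcal P_p$ by allowing positions to be read repeatedly and in any order. Distinct members of the enlarged class have distance at least $\delta$, which permits unique decoding below $\delta/2$. Below $\delta$, boundedly many candidates remain, and the ratio of any two depends on boundedly many positions. The first round locates these positions. The second checks which candidate is an ordered product on them. Appendices D–F give the proof.

**Theorem 4 (Classification).** *For fixed noncommutative $G$ and fixed $\epsilon>0$, the optimal costs as $p\to\infty$ are as follows.*

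| Error rate | Adaptive | Nonadaptive |
|---|---|---|
| $\epsilon<\delta/2$ | $\Theta(1)$ | $\Theta(1)$ |
| $\delta/2\le\epsilon<\delta$ | $\Theta(\log p)$ | $\Theta(p)$ |
| $\delta\le\epsilon<1/q$ | $\Theta(p)$ | $\Theta(p)$ |
| $\epsilon\ge1/q$ | impossible | impossible |

*Proof.* Theorems 1 and 3 give the upper bounds and the last row. For the linear lower bounds, apply Theorem 2 with $k=c$ if $G$ is nilpotent, and otherwise with any $k$ satisfying $(2/q)^k\le\epsilon$.

An adaptive corrector of cost $N$ becomes nonadaptive, with cost at most $q^N$, by drawing its random bits and querying its whole decision tree (Katz & Trevisan, 2000). The nonadaptive bound in the second row therefore gives $N\ge\log_qp-O(1)$. ∎

### 5.4 A4: Ordered products are expensive to test

**Theorem 5 (Testing).** *Fix a noncommutative group $G$. Suppose an algorithm queries $O:Q^p\to G$ and, with probability at least $2/3$,*

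- *accepts if $O\in\mathcal P_p$;*
- *rejects if $O$ has distance at least $q^{-2}$ from every product $h_1(x_1)\cdots h_p(x_p)$ of arbitrary maps $h_i:Q\to G$.*

*Then it makes $\Omega(p)$ queries.*

Thus constant-query testing of sums does not extend to any noncommutative finite group, even when the dictionaries are allowed to be non-invertible. The proof is in Appendix C.4.

## 6 DISCUSSION AND CONCLUSION

Anchored recovery from exact answers works in the same way for all groups. Persistent errors separate them by nilpotency class. For square symmetries, any predictor with 97% accuracy over the full domain can be corrected at a cost independent of length. For cube rotations, no fixed accuracy below 100% permits sublinear cost.

These are worst-case query bounds for a known group, and the errors of a particular trained model may be easier to repair. The constants in Theorem 3 are large, and the recovery procedure in Theorem 1 uses exhaustive search. We have not determined the optimal dependence on $q$, or on $\epsilon$ near the thresholds.

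## A NOTATION AND STANDARD TOOLS

Functions into $G$ are multiplied pointwise. The *support* of $f$ is $\{x:f(x)\ne1\}$, and its *weight* $\operatorname{wt}(f)$ is the density of that set. A *$k$-junta* is a function depending on at most $k$ positions.

An *$S$-slice* is obtained by fixing all positions outside $S$. It is a *line* if $|S|=1$. Constants can be absorbed into dictionaries, so for $|S|\ge2$, restriction to an $S$-slice maps $\mathcal P_p$ into $\mathcal P_{|S|}$ and $\mathcal H_{G,p}$ into $\mathcal H_{G,|S|}$.

We use three standard tools.

- The Hellinger distance $\mathsf H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ is at least the total variation distance. Its square is at most the relative entropy in nats.
- A function $u$ from $Q^n$ to a Euclidean space has an orthogonal decomposition $u=\sum_Su_S$ under the uniform measure. Here $u_S$ depends only on positions in $S$ and has mean zero in each of them.
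- For all $k,m$, every sufficiently large family of sets of size at most $k$ contains $m$ sets $J\cup P_1,\dots,J\cup P_m$, where $J,P_1,\dots,P_m$ are disjoint and every $P_j$ is nonempty (Erdős & Rado, 1960).

## B DISTANCE AND FULL RECOVERY

**Lemma 1.** *If a two-position slice of $F\in\mathcal H_{G,p}$ has a representation (1) with decoder $\phi$, then $\phi^{-1}\circ F\in\mathcal P_p$.*

*Proof.* Represent $F$ with a decoder $\phi'$, and put $\psi=\phi^{-1}\circ\phi'$. Comparing the two representations of the slice gives $\psi(ab)=u(a)v(b)$ for some maps $u,v$. Hence $\psi(ab)=\psi(a)\psi(1)^{-1}\psi(b)$, so $a\mapsto\psi(1)^{-1}\psi(a)$ is an automorphism. Absorb this automorphism and the constant $\psi(1)$ into the input dictionaries. ∎

### B.1 Two positions

Suppose two distinct tables in $\mathcal H_{G,2}$ differ in fewer than $2q$ cells. Distinct permutations differ in at least two places, so the tables share a row and a column. Index the rows by their entries in the shared column, and the columns by their entries in the shared row.

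A table with decoder $\phi$ now becomes the operation $(y,z)\mapsto\phi(\phi^{-1}(y)b^{-1}\phi^{-1}(z))$, where $\phi(b)$ is the entry at the intersection. We obtain two group laws $\circ,*$ on $Y$, both isomorphic to $G$, with a common identity.

Following Drápal (1992), let $n_a=|\{z:a\circ z\ne a*z\}|$. The set $H=\{a:n_a=0\}$ is a proper subgroup, and associativity gives $n_{h\circ a}=n_a$ for $h\in H$. Outside $H$ we have $n_a\ge2$. Since $\sum_an_a<2q$, every right coset other than $H$ has $n_a=2$, except possibly one with $n_a=3$.

Choose $a,b$ with $a\circ b\ne a*b$. For every $z$, the laws disagree on one of the pairs $(b,z)$, $(a,b\circ z)$ and $(a\circ b,z)$. Otherwise $(a\circ b)*z=(a*b)*z$. Therefore
$$q\le n_a+n_b+n_{a\circ b}\le9.\tag{2}$$
Since $G$ is noncommutative, $q$ is $6$ or $8$.

If $q=8$, all rows are even permutations, so no $n_a$ equals $2$. Then $H$ has index two and contains one of $a,b,a\circ b$. The middle expression in (2) is at most $6$, a contradiction.

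If $q=6$, every nonidentity row consists of three transpositions or two 3-cycles. A permutation of the first type agrees with any different permutation of either type in at most two places. Since every $n_a\le3$, all involutions of $(Y,\circ)$ lie in $H$. They generate the group, again a contradiction.

### B.2 Proof of Theorem 1

Suppose $\operatorname{dist}(F,F')<2/q$. For each $i<p$, averaging and Appendix B.1 give an $\{i,i+1\}$-slice on which $F=F'$. By Lemma 1, we may assume $F=g_1\cdots g_p$ and $F'=g_1'\cdots g_p'$.

We show that $g_1'\cdots g_i'=u\,g_1\cdots g_i\,v$ for constants $u,v$ depending on $i$. The first slice gives this for $i=2$. Assume it for some $i<p$. Fixing the earlier positions gives $g_i'=u_1g_iv$, and the next slice gives $g_i'g_{i+1}'=u_2g_ig_{i+1}v_2$. With $w=u_1^{-1}u_2$,
$$g_i(s)\,v\,g_{i+1}'(t)=w\,g_i(s)\,g_{i+1}(t)\,v_2\qquad\text{for all }s,t.$$
Taking $g_i(s)=1$ yields $vg_{i+1}'=wg_{i+1}v_2$. Substituting this back shows that $w$ is central. Hence $g_1'\cdots g_{i+1}'=uw\,g_1\cdots g_{i+1}\,v_2$, completing the induction.

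Thus $F'=uFv$. The functions agree on a slice where $F$ takes every value, so $F'=F$.

For recovery, query $n$ independent uniform inputs and choose a member of $\mathcal H_{G,p}$ with the fewest disagreements. Every member other than $F$ has distance at least $2/q-\epsilon$ from $O$. By Hoeffding's inequality, the failure probability is at most $(q!)^{p+1}e^{-2n(1/q-\epsilon)^2}$. Hence $n=O(p)$ suffices.

For impossibility, obtain $F'$ by swapping the values of $g_1$ at $x_1^*$ and one other symbol. Let $O=F'$ where $x_1=x_1^*$, and $O=F$ elsewhere. Then $O$ has distance $1/q$ from both functions, and they disagree at $x^*$. ∎

## C LOWER BOUNDS FROM HIDDEN COMMUTATORS

### C.1 Approximate invariance of transcripts

Take $Y=G$, the identity decoder, and independent uniform bijections $g_1,\dots,g_p$. For $0\le i\le p$, write
$$A_i=g_1\cdots g_i,\qquad B_i=g_{i+1}\cdots g_p,\qquad F=A_iB_i.$$

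Fix a deterministic adaptive algorithm making exactly $t$ queries. A *transcript* $\tau\in G^t$ lists the answers and determines the queried inputs. For $f:Q^p\to G$, let $f_\tau\in G^t$ list the values of $f$ at those inputs. An oracle $O$ produces $\tau$ exactly when $O_\tau=\tau$.

Let $T$ be the transcript produced by $F$, put $Z_i=(A_i)_T$, and let $\mu_i$ be the law of $(T,Z_i)$. Since $A_i$ and $B_i$ are independent, $\mu_i=\alpha_i\beta_i$, where
$$\alpha_i(\tau,z)=\Pr[(A_i)_\tau=z],\qquad\beta_i(\tau,z)=\Pr[z(B_i)_\tau=\tau].$$

Write $\mu\cdot f$ for the image of a distribution $\mu$ under $(\tau,z)\mapsto(\tau,zf_\tau)$. This is a right action by isometries of $\mathsf H$. Consequently $\rho_i(f):=\mathsf H(\mu_i\cdot f,\mu_i)$ satisfies
$$\rho_i(ff')\le\rho_i(f)+\rho_i(f'),\qquad\rho_i(f^{-1})=\rho_i(f).\tag{3}$$

**Lemma 2.** *Let $\eta_i=\mathbb E_b\,\mathsf H(\mu_{i-1}\cdot b,\mu_i)$, where $b$ is a uniform bijection applied to position $i$. Then $\sum_{i=1}^p\eta_i\le2\sqrt{pt\ln q}$.*

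*Proof.* Let $\nu_b$ be the law of $(T,Z_{i-1})$ given $g_i=b$. Then $\nu_b\cdot b$ is the law of $(T,Z_i)$ given $g_i=b$. By the triangle inequality,
$$\mathsf H(\mu_{i-1}\cdot b,\mu_i)\le\mathsf H(\mu_{i-1},\nu_b)+\mathsf H(\nu_b\cdot b,\mu_i).$$
Averaging over $b$ bounds $\eta_i$ in terms of mutual information:
$$\eta_i\le\sqrt{I(g_i;T,Z_{i-1})}+\sqrt{I(g_i;T,Z_i)}.$$

The vector $Z_{i-1}$ is determined by $T$ and $g_{<i}$. The vector $Z_i=T\,(B_i)_T^{-1}$ is determined by $T$ and $g_{>i}$. By data processing and independence, the two informations are at most $I(g_i;T\mid g_{<i})$ and $I(g_i;T\mid g_{>i})$.

Apply the chain rule forwards to the first and backwards to the second. Each sums over $i$ to $I(g_1,\dots,g_p;T)\le t\ln q$. Cauchy–Schwarz finishes the proof. ∎

**Lemma 3.** *Fix $i$ and a function $f:Q^p\to G$.*

*(a) The transcripts produced by $A_iB_i$ and $A_ifB_i$ have total variation distance at most $\sqrt2\,\rho_i(f)$.*

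*(b) If the algorithm is nonadaptive, then for every fixed function $e$, the transcripts produced by $A_ieB_i$ and $A_ifeB_i$ have total variation distance at most $\rho_i(f)$.*

*Proof.* (a) Drop the index $i$, and put $\alpha'(\tau,z)=\alpha(\tau,zf_\tau)$ and $\beta'(\tau,z)=\beta(\tau,zf_\tau)$. Then $\alpha'\beta'=\mu\cdot f^{-1}$.

The product $\alpha\beta'$ is the joint law of the transcript produced by $AfB$ and the values of $A$ on its queries. Likewise, $\alpha'\beta$ is the joint law of the transcript produced by $Af^{-1}B$ and the values of $Af^{-1}$ on its queries. All four products are therefore probability distributions. Using $\sqrt{\alpha\alpha'}\le(\alpha+\alpha')/2$, and then Cauchy–Schwarz on the second resulting sum,
$$\begin{aligned}1-\tfrac12\rho(f)^2&=\sum\sqrt{\alpha\alpha'\beta\beta'}\\&\le\tfrac12\sum\alpha\sqrt{\beta\beta'}+\tfrac12\sum\alpha'\sqrt{\beta\beta'}\\&\le1-\tfrac14\mathsf H(\alpha\beta,\alpha\beta')^2.\end{aligned}$$
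Thus $\mathsf H(\alpha\beta,\alpha\beta')\le\sqrt2\,\rho(f)$. Now take the marginals in $\tau$.

(b) The queries do not depend on $\tau$. The second marginals of $\mu$ and $\mu\cdot f$ are the laws of the values of $A$ and $Af$ on these queries. Multiplying by the independent values of $eB$ cannot increase their total variation distance. ∎

### C.2 The inserted function

Choose a commutator word $w$ in $k$ variables, of length at most $\ell$, and elements $a_j$ with $w(a_1,\dots,a_k)\ne1$. The word must equal $1$ whenever one of its arguments does.

If $\gamma_k\ne1$, the left-nested commutator works: its values generate $\gamma_k$, and its length is $3\cdot2^{k-1}-2$. If $G$ is not solvable and $k=2^r$, the balanced commutator works: its values generate the $r$th derived subgroup, and its length is $k^2$.

Assume $p\ge k$, since otherwise Theorem 2 is trivial.

**Lemma 4.** *There is a random pair $(i,f)$, independent of the dictionaries and with a law not depending on the algorithm, such that:*

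1. *$f$ depends only on positions $i+1,\dots,i+k$, and $f(x^*)\ne1$;*
2. *for some symbols $s_j\ne x^*_{i+j}$, every $x$ in the support of $f$ has $x_{i+j}\in\{x^*_{i+j},s_j\}$ for all $j\le k$;*
3. *$\mathbb E\rho_i(f)\le8k\ell\sqrt{t\ln q/p}$.*

*Proof.* Choose $\{i+1,\dots,i+k\}$ uniformly among $\lfloor p/k\rfloor\ge p/(2k)$ disjoint windows. Draw fresh uniform bijections $b_1,\dots,b_k$, and put $u=b_1(x_{i+1})\cdots b_k(x_{i+k})$. By the triangle inequality and Lemma 2,
$$\mathbb E\,\mathsf H(\mu_i\cdot u,\mu_{i+k})\le\mathbb E\sum_{j=1}^k\eta_{i+j}\le4k\sqrt{t\ln q/p}=:\eta.$$

Fix $j$. Since $a_j\ne1$, there is a unique $s_j\ne x^*_{i+j}$ such that swapping the values of $b_j$ at $s_j$ and $x^*_{i+j}$ turns $u$ into a product $u_j$ with $u_j(x^*)=a_ju(x^*)$. This rule permutes the tuples $(b_1,\dots,b_k)$, because the same rule with $a_j^{-1}$ undoes it. Hence, given $i$, the functions $u_j$ and $u$ have the same law.

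Put $d_j=u_ju^{-1}$. Then $d_j(x^*)=a_j$, and $d_j(x)=1$ unless $x_{i+j}\in\{x^*_{i+j},s_j\}$. Moreover,
$$\mathbb E\rho_i(d_j)=\mathbb E\,\mathsf H(\mu_i\cdot u_j,\mu_i\cdot u)\le2\eta.$$
Take $f=w(d_1,\dots,d_k)$. The properties of $w$ give statements 1 and 2, and (3) gives statement 3. ∎

### C.3 Proof of Theorem 2

Append the query $x^*$ to the corrector, so that $t=N+1$. Let $\mathcal E$ be the event that its output equals the answer to this last query. Once the random bits are fixed, $\mathcal E$ is determined by the transcript.

(a) The oracle $A_ifB_i$ is within $(2/q)^k$ of $F$ and is wrong at $x^*$. Hence $\Pr[\mathcal E]\le1/3$ on this oracle, whereas $\Pr[\mathcal E]\ge2/3$ on $F$. Apply Lemma 3(a), and average over $(i,f)$ and the random bits. Lemma 4 gives
$$\tfrac13\le8\sqrt2\,k\ell\sqrt{t\ln q/p},$$
which is the claimed bound.

(b) Put $e(x)=f(x)^{-1}$ if $x_{i+1}\ne x^*_{i+1}$, and $e(x)=1$ otherwise. Both $e$ and $fe$ have weight at most $\frac12(2/q)^k$. Thus $A_ieB_i$ and $A_ifeB_i$ are both within $\epsilon$ of $F$. The first is right at $x^*$ and the second is wrong. Repeat the argument with Lemma 3(b). ∎

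### C.4 Proof of Theorem 5

Use Lemma 4 with $k=2$. On every $\{i+1,i+2\}$-slice, an ordered product $P$ of arbitrary maps satisfies
$$P(a,b)=P(a,b')\,P(a',b')^{-1}P(a',b).$$
Take $(a,b)=(x^*_{i+1},x^*_{i+2})$, $a'\notin\{a,s_1\}$ and $b'\notin\{b,s_2\}$. The function $A_ifB_i$ agrees with $F$ at the three points on the right and disagrees at $(a,b)$. It therefore violates the identity on every such slice, and has distance at least $q^{-2}$ from every ordered product.

The tester must distinguish it from $F$ with advantage $1/3$. Lemmas 3(a) and 4 give $t=\Omega(p)$. ∎

## D THE GROUP GENERATED BY NILPOTENT TASKS

From now on, $G$ is nilpotent of class $c\ge2$. The quotient $G/\gamma_2$ is noncyclic, and the other $c-1$ lower central factors are nontrivial. Therefore
$$q\ge2^{c+1}\ge8,\qquad2\delta\le q^{1-c}\le1/q.\tag{4}$$

Let $\Gamma_n$ consist of all finite products $b_1(x_{i_1})\cdots b_r(x_{i_r})$ on $Q^n$, with bijections $b_j:Q\to G$ and arbitrary positions $i_j$. This is a group containing $\mathcal P_n$.

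### D.1 Derivatives

Put $\gamma_0=G$. For $j\ge0$, let $\Lambda_j$ be generated by the functions that, for some set $S$, depend only on positions in $S$ and take values in $\gamma_{j+|S|}$. Then $\Gamma_n\subseteq\Lambda_0$, and $\Lambda_c$ consists of constants.

Since $[\gamma_a,\gamma_b]\subseteq\gamma_{a+b}$, a commutator of generators of $\Lambda_j$ and $\Lambda_{j'}$ is a generator of $\Lambda_{j+j'}$. Hence each $\Lambda_j$ is normal in $\Lambda_0$, and $\Lambda_1/\Lambda_2$ is commutative.

Write $f^{i\to s}$ for $f$ with position $i$ set to $s$. A *derivative in direction $i$* is a function $f^{i\to t}(f^{i\to s})^{-1}$. It does not depend on position $i$.

Derivatives map $\Lambda_j$ into $\Lambda_{j+1}$. Indeed, the two substitutions are endomorphisms of $\Lambda_j$. On a generator, they coincide if $i\notin S$, and both land in $\Lambda_{j+1}$ if $i\in S$. They therefore agree modulo $\Lambda_{j+1}$.

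**Lemma 5.** *Let $j\le c$, let $z$ be a constant, and let $f\in\Lambda_jz$ be different from the constant $1$. There is a set $S$ with $|S|\le c-j$ such that every $S$-slice meets the support of $f$. In particular, $\operatorname{wt}(f)\ge q^{j-c}$.*

*Proof.* Take nontrivial derivatives until the result is constant. The factor $z$ does not affect derivatives, so this takes at most $c-j$ steps. Let $S$ contain the directions used. On any $S$-slice, the final nontrivial constant is a word in values of $f$, so these values cannot all equal $1$. ∎

This argument does not use $|G|=|Q|$. It therefore also applies to functions from $Q^n$ into $G/\gamma_c$, which has class $c-1$.

### D.2 Functions of low weight

Call a function *balanced* if it takes values in the commutative group $\gamma_c$, written additively, and sums to zero on every line.

**Lemma 6.** *Every $f\in\Gamma_n$ with $\operatorname{wt}(f)<2\delta$ is balanced.*

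*Proof.* If the image of $f$ in $G/\gamma_c$ were nontrivial, Lemma 5 and (4) would give $\operatorname{wt}(f)\ge q^{1-c}\ge2\delta$. So $f$ takes values in $\gamma_c$.

Next, there is a central $z\in G$ such that the product of all elements of $G$, in any order, lies in $z\gamma_2$. The image of this product in $G/\gamma_2$ is the $|\gamma_2|$th power of an element of order at most two. If $|\gamma_2|$ is even, take $z=1$. Otherwise the Sylow 2-subgroup of $G$ is a commutative direct factor, and we can take $z$ in it.

Fix a position $i$. Moving the factors that do not read this position to the right gives
$$f^{i\to t}=m_th,\qquad m_t=\prod_{r=1}^Rh_r\,b_r(t)\,h_r^{-1},$$
where the $b_r$ are bijections and $h,h_r\in\Lambda_0$ do not depend on $t$. Constants lie in $\Lambda_1$, so $m_t\in\Lambda_1$.

Since $q$th powers are trivial, the line sum of $f$ in direction $i$ equals, for any fixed $s$,
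$$\Sigma=\prod_{t\in Q}f^{i\to t}(f^{i\to s})^{-1}=\prod_{t\in Q}m_tm_s^{-1}.$$
Rearranging in $\Lambda_1/\Lambda_2$ gives
$$\Sigma\equiv\prod_rh_r\Big(\prod_tb_r(t)\Big)h_r^{-1}\equiv z^R\pmod{\Lambda_2}.$$
If $\Sigma$ were nontrivial, Lemma 5 would show that at least a $q^{2-c}$ fraction of the lines in direction $i$ meet the support of $f$. Then $\operatorname{wt}(f)\ge q^{1-c}\ge2\delta$, a contradiction. ∎

Derivatives of balanced functions are balanced. Also, no line meets the support of a balanced function in exactly one point. Induction on $|S|$ gives the following property:
$$\text{an $S$-slice meeting the support of a balanced function contains at least }2^{|S|}\text{ support points.}\tag{5}$$
By Lemma 5, a nonzero balanced member of $\Lambda_j$ therefore has weight at least $(2/q)^{c-j}$.

**Lemma 7.** *(a) Distinct members of $\Gamma_n$ have distance at least $\delta$.*

*(b) If a balanced $f\in\Lambda_0$ depends on position $i$ and $\psi:Q^n\to G$ does not, then $\operatorname{dist}(f,\psi)\ge\delta$.*

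*Proof.* (a) Their ratio either has weight at least $2\delta$ or is balanced. In the latter case, apply the preceding bound with $j=0$.

(b) Some derivative in direction $i$ is a nonzero balanced member of $\Lambda_1$. So $f$ is nonconstant on at least a $(2/q)^{c-1}$ fraction of the lines in that direction. On such a line it has sum zero, and hence differs from each constant in at least two places. ∎

**Lemma 8.** *For every $\omega<2\delta$ there is $k$, independent of $n$, such that every $f\in\Gamma_n$ of weight at most $\omega$ is a $k$-junta.*

*Proof.* Suppose not, and consider all such functions over all $n$. They are balanced. Let $r\ge0$ be the largest integer for which their $r$-fold derivatives can depend on arbitrarily many positions. Since $\Lambda_c$ consists of constants, $r\le c-1$. By maximality, all their $(r+1)$-fold derivatives are $D$-juntas for some fixed $D$.

Let $u$ be an $r$-fold derivative of such a function $f$, depending on many positions. Join positions $i$ and $j$ if some derivative of $u$ in direction $i$ depends on position $j$. Derivatives of $\gamma_c$-valued functions commute, so this relation is symmetric. The resulting graph has degree at most $q^2D$.

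Choose a set $I$ of $m$ positions on which $u$ depends, at pairwise graph distance at least three. By the choice of $u$, we can make $m$ arbitrarily large.

Fix the positions outside $I$ uniformly at random. Telescoping over $I$ gives
$$u=\text{constant}+\sum_{i\in I}u_i(x_i),$$
where $u_i$ is determined by the symbols at the neighbours of $i$. These neighbourhoods are disjoint. The $u_i$ are thus independent, and each is nonconstant with probability at least $q^{-D}$. With probability $1-o(1)$ as $m\to\infty$, at least $m'=mq^{-D}/2$ of them are nonconstant. At least $m'/q$ of these have two values differing by the same $a\ne0$.

At least half of the characters $\chi$ of $\gamma_c$ satisfy $\chi(a)\ne1$. For these characters and positions, $|\mathbb E\chi(u_i(x_i))|\le\lambda$ for some $\lambda<1$ depending only on $G$. By character orthogonality, the conditional probability that $u=0$ is at most $\frac12+\lambda^{m'/q}$. Hence $\operatorname{wt}(u)\ge\frac12-o(1)$.

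Let $S$ contain the directions of the derivatives defining $u$. Wherever $u(x)\ne0$, the $S$-slice through $x$ meets the support of $f$. By (5) and $q\ge8$,
$$\operatorname{wt}(f)\ge\big(\tfrac12-o(1)\big)(2/q)^{c-1}=\big(\tfrac q4-o(1)\big)\delta\ge(2-o(1))\delta.$$
This contradicts $\omega<2\delta$. ∎

**Lemma 9.** *For every $\epsilon'<\delta$ there is $L$, independent of $n$, such that at most $L$ members of $\Gamma_n$ lie within $\epsilon'$ of any $O:Q^n\to G$. If $\epsilon'<\delta/2$, one may take $L=1$.*

*Proof.* The last statement follows from Lemma 7(a). For the first, multiply $O$ by the inverse of one member of the list. All members then have weight at most $2\epsilon'$, so they are balanced $k$-juntas for a fixed $k$.

At most $q^{q^k}$ of them have any given set of relevant positions. If the list is large enough, the sunflower lemma gives members $f_1,\dots,f_m$ whose relevant sets are $J\cup P_j$, as in Appendix A.

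Given $x_J$, the values $f_j(x)$ are independent. For $a\in G$, put $\pi_a(x_J)=\frac1m\sum_j\Pr[f_j=a\mid x_J]$. Then
$$\mathbb E\Big|\tfrac1m\sum_j\mathbf 1[f_j(x)=a]-\pi_a(x_J)\Big|\le m^{-1/2}.$$
Let $\psi(x_J)$ be a value of $a$ maximising $\pi_a(x_J)$. Averaging the agreement of the $f_j$ with $O$, and applying Lemma 7(b), gives
$$1-\epsilon'\le\frac1m\sum_j\big(1-\operatorname{dist}(f_j,\psi)\big)+\frac q{\sqrt m}\le1-\delta+\frac q{\sqrt m}.$$
This bounds $m$, and hence the size of the list. ∎

## E RANDOM SUBGRIDS

A *subgrid* of dimension $K$ is a map $C:Q^K\to Q^n$ of the form $C(y)_i=\sigma_i(y_{h(i)})$, where $h:[n]\to[K]$ and the $\sigma_i$ are permutations of $Q$. It is *uniform* if all $h(i)$ and $\sigma_i$ are independent and uniform. Each point of a uniform subgrid is uniformly distributed. If $f\in\Gamma_n$, then $f\circ C\in\Gamma_K$.

**Lemma 10.** *Suppose the $\sigma_i$ are independent, uniform and independent of $h$, and $\Pr[h(i)=h(j)]\le1/K$ for $i\ne j$. As $K\to\infty$, $\operatorname{dist}(f\circ C,f'\circ C)-\operatorname{dist}(f,f')$ tends to zero in probability, uniformly in $n,f,f'$.*

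*Proof.* Let $u$ be the indicator of $f\ne f'$, and take independent uniform $y,y'\in Q^K$. Given $h,y,y'$, the pairs $(C(y)_i,C(y')_i)$ are independent. Each is a uniform equal pair or a uniform unequal pair. Moving to a random different symbol multiplies functions of mean zero by $-1/(q-1)$. Consequently,
$$\operatorname{Var}_C\big(\mathbb E_yu(C(y))\big)=\sum_{S\ne\emptyset}\|u_S\|^2\,\mathbb E_h\prod_{b=1}^K\kappa(|S\cap h^{-1}(b)|),$$
where $\kappa(s)=\frac1q+\frac{q-1}q\big(\frac{-1}{q-1}\big)^s$. We have $\kappa(0)=1$, $\kappa(1)=0$ and $0\le\kappa(s)\le\frac12$ for $s\ge2$.

Fix $r$ and select $\min(r,|S|)$ elements of $S$. Except with probability $r^2/K$, their labels are distinct. The product is then zero if $|S|\le r$, and at most $2^{-r}$ otherwise. The variance is therefore at most $r^2/K+2^{-r}$. Take $r=\lceil\log_2K\rceil$. ∎

The next proof uses the argument of Fischer et al. (2004).

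**Lemma 11.** *For every $k$ and $\theta,\zeta\in(0,1)$ there is $K_0$ with the following property. If $e:Q^n\to G$ has distance more than $\theta$ from every $k$-junta, and $C$ is uniform of dimension $K$ divisible by $K_0$, then $e\circ C$ is a $k$-junta with probability at most $\zeta$.*

*Proof.* Let $V(S)$ be the probability that resampling the positions in $S$ changes $e$. For the one-hot encoding $u$ of $e$, we have $V(S)=\sum_{T\cap S\ne\emptyset}\|u_T\|^2$.

Partition the positions randomly into $r=\lceil2(k+1)^2/\zeta\rceil$ blocks. We claim that, for some $\tau=\tau(k,\theta,\zeta)>0$, at least $k+1$ blocks have $V\ge\tau$, except with probability $\zeta/2$.

Let $J=\{i:V(\{i\})\ge\tau\}$. If $|J|>k$, any $k+1$ given members lie in distinct blocks with the required probability. Otherwise $V([n]\setminus J)>\theta$, because fixing the resampled symbols produces a $k$-junta.

For $i\notin J$, let $v_i$ be the sum of $\|u_T\|^2$ over sets with $\min(T\setminus J)=i$. Then $v_i<\tau$, $\theta<\sum_iv_i\le1$, and $V(S)\ge\sum_{i\in S\setminus J}v_i$. For a random block, the last sum has mean more than $\theta/r$ and variance at most $\tau$. Chebyshev's inequality proves the claim for small enough $\tau$.

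Now draw $m$ independent uniform pairs of inputs $(x^j,z^j)$. For each block, compare $e(x^j)$ with the value obtained by replacing that block of $x^j$ with the same block of $z^j$. For large enough $m=m(k,\tau,\zeta)$, a change occurs for at least $k+1$ blocks, with total failure probability at most $\zeta$.

Put $K_0=rq^{2m}$ and draw independent uniform $\sigma_i$. Let the label $h(i)$ record the block of $i$, all symbols $\sigma_i^{-1}(x^j_i)$ and $\sigma_i^{-1}(z^j_i)$, and an independent uniform element of $[K/K_0]$. This defines a uniform subgrid $C$. Each compared pair is the image of two points that differ only at labels belonging to the relevant block. So $e\circ C$ depends on at least $k+1$ coordinates. ∎

Fix $\epsilon<\epsilon'<\delta$, and take $L$ from Lemma 9. For $O:Q^p\to G$ and a subgrid $C$ of dimension $K$, define
$$\mathcal L(C)=\{P\in\Gamma_K:\operatorname{dist}(P,O\circ C)\le\epsilon'\}.$$

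**Lemma 12.** *For every $\beta\in(0,1)$ there is a randomised construction of functions $M_1,\dots,M_L:Q^p\to G$ with these properties.*

1. *Each value $M_j(x)$ is computed from $O(1)$ queries to $O$, whose locations depend only on $x$ and the initial random choices.*
2. *If $F\in\mathcal P_p$ and $\operatorname{dist}(O,F)\le\epsilon$, then with probability at least $1-\beta$, some $M_j$ is within $\beta$ of $F$.*

*Proof.* Choose a uniform subgrid $C$ of large constant dimension $K$. For $x\in Q^p$, let $C_x$ have the same permutations and the labels
$$h_x(i)=\big(h(i),\sigma_i^{-1}(x_i)\big)\in[K]\times Q.$$
Then $x=C_x(y^*)$, where $y^*_{(b,s)}=s$. Also $C=C_x\circ\Delta$, where $\Delta(y)_{(b,s)}=y_b$.

For $P\in\mathcal L(C)$, set $M_P(x)=P'(y^*)$ if there is a unique $P'\in\mathcal L(C_x)$ with $P'\circ\Delta=P$. Otherwise set $M_P(x)=1$. Pad the list to length $L$ with constant functions. Each evaluation uses at most $q^{Kq}$ queries.

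Let $x$ be uniform. Then $C_x$ is a uniform subgrid. By Lemma 10, $F\circ C\in\mathcal L(C)$ and $F\circ C_x\in\mathcal L(C_x)$ with probability $1-o(1)$ as $K\to\infty$. In that case $M_{F\circ C}(x)=F(x)$, unless two distinct members of $\mathcal L(C_x)$ agree after composition with $\Delta$.

To bound this last event, let $C'$ be a uniform subgrid of dimension $Kq$. Let $\Pi$ be an independent uniform symmetry of $Q^{Kq}$, permuting the coordinates and the symbols within each coordinate. Then $C'\circ\Pi$ has the law of $C_x$, and $\mathcal L(C'\circ\Pi)=\mathcal L(C')\circ\Pi$. It therefore suffices to bound the probability that two distinct members of $\mathcal L(C')$ agree on $\Pi\circ\Delta$.

This map is a subgrid satisfying the hypotheses of Lemma 10, with collision probability $(q-1)/(Kq-1)\le1/K$. There are at most $L^2$ pairs, each at distance at least $\delta$. The probability is thus $o(1)$.

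Choose $K$ so that the total failure probability over $(C,x)$ is at most $\beta^2$. Markov's inequality over $C$ gives statement 2. ∎

## F THE CORRECTORS

### F.1 Removing the decoder

Assume $\epsilon<\delta$, and query a uniformly random $\{1,2\}$-slice. By Markov's inequality and (4), it contains fewer than $q$ errors with probability at least $1-\epsilon q>1/2$. In that case, Theorem 1 shows that the nearest member of $\mathcal H_{G,2}$ is the true slice of $F$.

Compute the set of all decoders representing this nearest member. When the slice is decoded correctly, Lemma 1 shows that this set equals $\{\phi:\phi^{-1}\circ F\in\mathcal P_p\}$, whichever slice was chosen. A majority vote over constantly many slices finds the set with any desired constant confidence.

Choose one such $\phi$ and apply $\phi^{-1}$ to all answers. We may now assume that $Y=G$ and $F\in\mathcal P_p$. No first-round query location below depends on $\phi$, so this step adds no round.

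### F.2 From very small error to a prescribed answer

**Lemma 13.** *There is a nonadaptive procedure making $t_0=t_0(G)$ queries that, given $x^*$ and access to $M$, outputs $F(x^*)$ with probability at least $1-t_0\operatorname{dist}(M,F)$ for every $F\in\mathcal P_p$.*

*Proof.* Put $K=q^2\,q!$ and $w=K(1-1/q)$. Independently for each position, choose uniform $a_i\in Q\setminus\{x_i^*\}$ and $h(i)\in[K]$. For $U\subseteq[K]$, let $x^U_i=a_i$ if $h(i)\in U$, and $x^U_i=x_i^*$ otherwise.

Query $x^U$ for all $w$-element subsets $U$ of $[w+q]$. Each query is uniformly distributed. By a union bound, it suffices to compute $F(x^*)$ from the true answers.

The group $G$ is the product of its Sylow subgroups. Project onto the Sylow $r$-subgroup and work in its group algebra over $\mathbb F_r$. The augmentation ideal is nilpotent and has dimension less than $q$, so its $q$th power is zero. With $y_b=\mathbf 1[b\in U]$, the projected answer is
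$$\prod_{i=1}^p\Big(g_i(x_i^*)+y_{h(i)}\big(g_i(a_i)-g_i(x_i^*)\big)\Big).$$
This is a polynomial in $y$ of degree less than $q$, whose constant term is the projection of $F(x^*)$.

Sum over the queried sets. A monomial using a variable outside $[w+q]$ contributes zero. A monomial in $s$ distinct variables of $[w+q]$ contributes with multiplicity
$$\binom{w+q-s}{q}\equiv\binom{q-s}{q}=\mathbf 1[s=0]\pmod q,$$
because $q\cdot q!$ divides $w$. The sum is therefore the projection of $F(x^*)$. Combine the Sylow components. ∎

### F.3 Proof of Theorem 3(a)

Choose $\epsilon<\epsilon'<\delta/2$, so that $L=1$. Remove the decoder with failure probability at most $1/20$. Apply Lemma 12 with $\beta=1/(20t_0)$, and apply Lemma 13 to $M_1$.

The total failure probability is at most $1/20+\beta+t_0\beta<1/3$. There are constantly many queries, and all their locations can be chosen in advance. ∎

### F.4 Proof of Theorem 3(b)

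Choose $\epsilon<\epsilon'<\delta$ and put $\omega=2\epsilon'$. Take $k\ge2$ from Lemma 8 and $L$ from Lemma 9. For $p<k$, query the entire domain. Otherwise choose the following constants in order.

1. Put $\zeta=1/(100L)$.
2. Choose $\theta>0$ with $4\theta\max(t_0,q^k)\le\zeta$. By (4), $\omega+4\theta<2/q$.
3. Choose a multiple $K$ of the constant $K_0$ in Lemma 11, large enough that Lemma 10 gives accuracy $\min(\theta,\epsilon'-\epsilon)$ except with probability $\zeta$.
4. Choose $0<\beta\le\theta$ with $\beta(q^K+L^2q^k)\le\zeta$.

Remove the decoder with failure probability at most $\zeta$, and construct $M_1,\dots,M_L$ by Lemma 12. Write $e_{ij}=M_i^{-1}M_j$. The following steps use fresh randomness.

**Round one.**

- Draw a uniform subgrid $C$ of dimension $K$. Discard $M_j$ unless $M_j\circ C\in\mathcal L(C)$.
- Evaluate all the $M_j$ on $n$ independent uniform inputs. For each pair $(i,j)$, find a $k$-junta $\hat e_{ij}$ with the fewest disagreements with $e_{ij}$ on this sample. Let $J_{ij}$ be a set of exactly $k$ positions containing those on which it depends.
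- Run the procedure of Lemma 13 on each $M_j$.

**Round two.** Draw a uniform $J_{ij}$-slice for each pair $(i,j)$. Discard every candidate whose restriction to one of these slices lies outside $\mathcal P_k$. Output the value computed by Lemma 13 for any surviving candidate, or an arbitrary value if none survives.

There are at most $p^kq^{q^k}$ $k$-juntas. By Hoeffding's inequality, $n=O(\log p)$ suffices for all empirical distances between the $e_{ij}$ and these juntas to be within $\theta$ of their true values, except with probability $\zeta$. The rounds thus have sizes $O(\log p)$ and $O(1)$.

**A good candidate survives.** Except with probability $\beta$, some candidate, say $M_1$, is within $\beta$ of $F$. Given the candidates, every point of $C$ and of the slices is uniformly distributed. So $M_1=F$ at all these points, except with probability $\zeta$. Also $F\circ C\in\mathcal L(C)$, except with probability $\zeta$. Under these events, $M_1$ survives.

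**Distant candidates are discarded.** Suppose $\operatorname{dist}(M_j,F)>4\theta$, and put $e=e_{1j}$. Then $\operatorname{wt}(e)>3\theta$.

If both $M_1$ and $M_j$ pass the subgrid test, then $e\circ C$ belongs to $\Gamma_K$ and has weight at most $\omega$. By Lemma 8, it is a $k$-junta. Lemmas 10 and 11 show that this has probability at most $\zeta$ if $\operatorname{wt}(e)>\omega+\theta$, or if $e$ has distance more than $\theta$ from every $k$-junta.

In the remaining case, accuracy of the empirical distances gives $\operatorname{dist}(e,\hat e_{1j})\le3\theta$. Hence
$$0<\operatorname{wt}(\hat e_{1j})\le\omega+4\theta<2/q.$$
Except with probability $3\theta q^k\le\zeta$, the functions $e$ and $\hat e_{1j}$ agree on the chosen $J_{1j}$-slice. On that slice $M_1=F$, so the restrictions of $M_j$ and $F$ have distance $\operatorname{wt}(\hat e_{1j})$. By Theorem 1, the restriction of $M_j$ is not in $\mathcal P_k$, and $M_j$ is discarded.

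**The output is correct.** For each candidate within $4\theta$ of $F$, Lemma 13 fails with probability at most $4\theta t_0\le\zeta$. Summing all the failure probabilities gives at most $(5+2L)\zeta<1/3$. ∎
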